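\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Reg}{Regret}
\DeclareMathOperator{\clip}{clip}

\title{A One-Event Regret Analysis of Locally Private Reinforcement Learning
for Linear Mixture Markov Decision Processes}
\author{Claude}
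\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local differential privacy (LDP) lets a reinforcement learning agent learn from
users who never reveal their trajectories. For linear mixture Markov decision
processes, Liao, He and Gu showed that the $(\varepsilon,\delta)$-LDP algorithm
LDP-UCRL-VTR has regret
$\tilde{\cO}(d^{5/4}H^{7/4}T^{3/4}(\log(1/\delta))^{1/4}\sqrt{1/\varepsilon})$
with $d$ features, horizon $H$ and $T$ steps. Their proof combines four
concentration inequalities. We prove the same bound for the same algorithm from a
single event: the sum of the users' messages stays close to the sum of their
conditional means. This event follows from Hoeffding's lemma and a union bound,
and the rest of the argument is deterministic. No self-normalized inequality is
needed, and the regret decomposition has no martingale term. We also correct two
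points in the statement of the original theorem.
\end{abstract}

\section{Introduction}

When reinforcement learning (RL) is used to personalize a service, each episode
records the behavior of one person. Local differential privacy (LDP)
\citep{kasiviswanathan2011,duchi2013} protects that record by having the user
randomize it before the server sees it. \citet{liao2021} combined this requirement
with linear function approximation. Their algorithm, LDP-UCRL-VTR, adds Gaussian
noise to the statistics of a ridge regression. Their main theorem bounds its
regret on linear mixture Markov decision processes (MDPs) by
$\tilde{\cO}(d^{5/4}H^{7/4}T^{3/4}(\log(H/\delta))^{1/4}\sqrt{1/\varepsilon})$.

The known proofs of this bound \citep{liao2021,luyo2021,zhou2022} start from the
non-private analysis and add the privacy noise to it. In \citet{liao2021} this
takes four high-probability events. A random matrix bound controls the noise in
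the Gram matrix, and a vector Hoeffding inequality controls the noise in the
response. The self-normalized Bernstein inequality of \citet{zhou2021} controls
the regression error. Finally, Azuma's inequality converts regret into a sum of
bonuses along the observed trajectories. Yet the last two events contribute only
lower-order terms. This suggests a question:

\begin{center}
\textit{Does the locally private regret bound need the non-private concentration
machinery at all?}
\end{center}

We show that it does not. The random fluctuation of a user's statistics is smaller
than the noise the user adds on purpose, so we count it as more noise. That is, we
center each message at its conditional mean \emph{at the start of the episode}.
The server's Gram matrix is then close to a sum of expected feature covariances.
This choice helps twice. First, the true parameter solves the expected normal
equations exactly, so there is no separate regression error. Second, the regret of
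an episode is itself an expectation over that episode, so the same covariances
bound it directly.

This paper makes the following contributions.
\begin{itemize}[leftmargin=*]
\item We prove the regret theorem of \citet{liao2021}, with high probability and
for adversarial initial states, from one concentration event. The whole proof is
Appendix~\ref{app:regret}. Its only outside ingredients are Hoeffding's lemma and
a net of the sphere. The constants are explicit, and nothing is lost in any
parameter or logarithm.
\item We correct two points in the printed statement. It cannot hold for
arbitrarily large $\varepsilon$, and its stage-dependent bonus requires
stage-dependent noise; Appendix~\ref{app:corner} gives counterexamples. Our
theorem gives the stated rate for all $\varepsilon\le 2H$, which is the whole range
of the original privacy proof, and replaces $\varepsilon$ by $2H$ beyond it. It
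covers the printed noise with the bonus of the original proof, and also the
printed bonus with matching noise.
\end{itemize}

\paragraph{Notation} We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ is the
Euclidean norm of a vector or the operator norm of a matrix, and
$\|x\|_\Sigma=\sqrt{x^\top\Sigma x}$. The positive semidefinite order is
$\preceq$. The matrix $[A\mid v]$ is $A$ with the column $v$ appended, and
$\clip_{[a,b]}(x)$ is the point of $[a,b]$ nearest to $x$. The notation $\cO$
hides absolute constants, and $\tilde{\cO}$ also hides logarithms.

\section{Related Work}

\textbf{RL with Linear Function Approximation} The non-private algorithm UCRL-VTR
is due to \citet{jia2020} and \citet{ayoub2020}, and was refined by
\citet{zhou2021}. Analyses in this area typically use confidence ellipsoids as in
\citet{abbasi2011}. We borrow two standard steps from this literature and prove
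both in full. One is the two-sided bound on the Bellman error of an optimistic
value function \citep{jin2020,cai2020}. The other is the log-determinant potential
of \citet{hazan2007}, in the form that \citet[Lemma~26]{agarwal2020} use for
expected covariances.

\noindent\textbf{Private Bandits} \citet{shariff2018} introduced the shift that
keeps a noisy Gram matrix positive definite, and \citet{zheng2020} used it to get
regret of order $T^{3/4}$ under LDP. For i.i.d.\ contexts, comparing empirical or
privatized moments with their expectations is an established technique
\citep{han2021,li2024,chen2025}. Those works obtain $\sqrt T$ rates for other
algorithms. Our centering is a martingale version of that comparison, and it
assumes nothing about the distribution of the features.

\noindent\textbf{Private RL} Tabular MDPs are treated by \citet{vietri2020} under
joint privacy, and by \citet{garcelon2021} and \citet{richard2026} under LDP.
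Apart from \citet{liao2021}, the closest works are two concurrent papers on linear
mixture MDPs. \citet{luyo2021} prove the same LDP rate for $\varepsilon<1$, and
\citet{zhou2022} gives a framework of changing regularizers that also applies to
LDP. Both bound the two privacy noises separately and add them to a
self-normalized confidence radius. \citet{luyo2021} note that variance-aware
concentration does not improve the leading term, because the privacy noise
dominates. Our proof takes this observation further and uses the domination to
remove both sampling inequalities. We know of no earlier proof that does so.

\section{Preliminaries}

\subsection{Markov Decision Processes}

\paragraph{Episodic MDPs} An MDP has states $\cS$, actions $\cA$, horizon $H$,
known rewards $r_h:\cS\times\cA\to[0,1]$ and unknown transition kernels $\PP_h$.
Let $[\PP_hV](s,a)=\EE_{s'\sim\PP_h(\cdot|s,a)}V(s')$. The value of a policy $\pi$
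and the optimal value are given by $V^\pi_{H+1}=V^*_{H+1}=0$ and
\[
V_h^\pi(s)=(r_h+\PP_hV^\pi_{h+1})(s,\pi_h(s)),\qquad
V_h^*(s)=\max_a\,(r_h+\PP_hV^*_{h+1})(s,a).
\]
In episode $k\in[K]$, user $k$ follows a policy $\pi^k$ from a state $s_1^k$,
which an adversary may choose based on the past. We set $T=KH$ and
\[
\Reg(K)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big).
\]

\paragraph{Linear Function Approximation} Given a known feature map
$\phi(s'|s,a)\in\RR^d$, write $\phi_V(s,a)=\sum_{s'}\phi(s'|s,a)V(s')$. We use the
normalization of \citet{liao2021}.

\begin{definition}[\citealp{jia2020,ayoub2020}]\label{def:mdp}
In a \emph{linear mixture MDP},
$\PP_h(s'|s,a)=\langle\phi(s'|s,a),\theta_h^*\rangle$ for unknown vectors with
$\|\theta_h^*\|\le\sqrt d$, and $\|\phi_V(s,a)\|\le H$ for all $s,a$ and all
$V:\cS\to[0,H]$.
\end{definition}

Thus $\PP_hV=\langle\phi_V,\theta_h^*\rangle$. By scaling, $\|\phi_V\|\le B$
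whenever $V$ takes values in $[0,B]$.

\subsection{Local Differential Privacy}

\begin{definition}
An algorithm is \emph{$(\varepsilon,\delta)$-LDP} if, whatever the server has
sent, the randomized map $\mathcal M$ from a user's data to the user's message
satisfies
$\PP(\mathcal M(D)\in U)\le e^\varepsilon\PP(\mathcal M(D')\in U)+\delta$
for all data $D,D'$ and all measurable sets $U$.
\end{definition}

Throughout, $\varepsilon>0$, $\delta\in(0,1]$, and $\alpha\in(0,1)$ is a failure
probability.

\section{Algorithm}

Algorithm~\ref{alg} restates LDP-UCRL-VTR with ridge parameter $\lambda=1$. We
treat two tunings at once. In the \emph{uniform} tuning $B_h=H$ for all $h$, and
in the \emph{stagewise} tuning $B_h=H-h+1$. The noise level is
\begin{equation}\label{eq:sigma}
\sigma_h=4B_h^3\sqrt{2\log(2.5B_h/\delta)}\,/\,\varepsilon .
\end{equation}
The shift parameters and bonus multipliers are any deterministic numbers with
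\begin{equation}\label{eq:param}
\gamma_{k,h}\ge4(\sigma_h+B_h^2)\sqrt{k\big(7d+\log(T/\alpha)\big)},\qquad
\beta_{k,h}\ge5\sqrt{d\,\gamma_{k,h}} .
\end{equation}

\begin{algorithm}[ht]
\caption{LDP-UCRL-VTR \citep{liao2021}}\label{alg}
\begin{algorithmic}[1]
\State $\Lambda_{1,h}=\Sigma_{1,h}=I$ and $u_{1,h}=\hat\theta_{1,h}=0$ for all $h$
\For{$k=1,\dots,K$}
\State \textbf{User $k$} receives $(\Sigma_{k,h},\hat\theta_{k,h})_{h\in[H]}$ and
sets $V_{k,H+1}=0$
\For{$h=H,\dots,1$}
\State $b_{k,h}\gets\beta_{k,h}\|\phi_{V_{k,h+1}}\|_{\Sigma_{k,h}^{-1}}$
\State $Q_{k,h}\gets\clip_{[0,H-h+1]}
\big(r_h+\langle\hat\theta_{k,h},\phi_{V_{k,h+1}}\rangle+b_{k,h}\big)$
\label{line:Q}
\State $V_{k,h}(\cdot)\gets\max_aQ_{k,h}(\cdot,a)$, \quad
$\pi_h^k(\cdot)\gets\arg\max_aQ_{k,h}(\cdot,a)$
\EndFor
\State Follow $\pi^k$ from $s_1^k$; let
$\phi_{k,h}=\phi_{V_{k,h+1}}(s_h^k,a_h^k)$ and $y_{k,h}=V_{k,h+1}(s_{h+1}^k)$
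\State Send $Z_{k,h}=[\,\phi_{k,h}\phi_{k,h}^\top+W_{k,h}\mid
y_{k,h}\phi_{k,h}+\xi_{k,h}\,]$ for all $h$
\State \textbf{The server} computes, for all $h$,
\State \quad $[\Lambda_{k+1,h}\mid u_{k+1,h}]\gets[\Lambda_{k,h}\mid u_{k,h}]+Z_{k,h}$
\State \quad $\Sigma_{k+1,h}\gets\Lambda_{k+1,h}+2\gamma_{k+1,h}I$, \quad
$\hat\theta_{k+1,h}\gets\Sigma_{k+1,h}^{-1}u_{k+1,h}$
\EndFor
\end{algorithmic}
\end{algorithm}

The noise matrix $W_{k,h}$ is symmetric. Its entries on and above the diagonal,
and the entries of $\xi_{k,h}\in\RR^d$, are fresh independent
$\mathcal N(0,\sigma_h^2)$ variables. If $\Sigma_{k,h}$ is not positive definite,
the user takes $Q_{k,h}=0$. On every run $0\le V_{k,h+1}\le B_h$, and hence
\begin{equation}\label{eq:bounded}
\|\phi_{k,h}\|\le B_h,\qquad 0\le y_{k,h}\le B_h .
\end{equation}

\paragraph{Comparison with the original description.} The uniform tuning has
exactly the noise of \citet{liao2021}. Their pseudocode leaves the shift
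unspecified. The shift in their proof agrees with the smallest one allowed by
\eqref{eq:param} up to constants and logarithms when $\varepsilon\le2H$. We have
added two safeguards: clipping from below, and the rule for a matrix that is not
positive definite. They make the algorithm well defined and private on every run.
Neither is triggered on the event used in our proof, so the regret bound also
holds without them.

\section{Main Results}

We state the privacy guarantee and then the regret bound. The proofs are in the
appendices and are independent of each other.

\subsection{Privacy Guarantee}

\begin{theorem}\label{thm:privacy}
Algorithm~\ref{alg} is $(\varepsilon,\delta)$-LDP for $\varepsilon\le2H$ under the
uniform tuning, and for $\varepsilon\le2$ under the stagewise tuning.
\end{theorem}

The uniform case is due to \citet{liao2021}. Their proof has the same range, since
it applies a Gaussian mechanism lemma for budgets at most $1$ with budget
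$\varepsilon/(2H)$.

\subsection{Regret Upper Bound}

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg} on a linear mixture MDP, with either tuning and any
$\varepsilon>0$. With probability at least $1-\alpha$,
\begin{equation}\label{eq:main}
\Reg(K)\le H+2H\Big(\max_{k\le K,\,h\le H}\beta_{k,h}\Big)\sqrt{dK\log(1+K)} .
\end{equation}
In particular, take equality in \eqref{eq:param} and let $L=\log(2T/\alpha)$. Then
\begin{equation}\label{eq:beta}
\beta_{k,h}=\cO\bigg(\frac{d^{3/4}B_h^{3/2}k^{1/4}L^{1/4}
(\log(2.5B_h/\delta))^{1/4}}{\sqrt{\min\{\varepsilon,2B_h\}}}\bigg),
\end{equation}
and with probability at least $1-\alpha$,
\begin{equation}\label{eq:rate}
\Reg(K)=\cO\bigg(\frac{d^{5/4}H^{7/4}T^{3/4}L^{3/4}
(\log(2.5H/\delta))^{1/4}}{\sqrt{\min\{\varepsilon,2H\}}}\bigg).
\end{equation}
\end{theorem}

\begin{remark}
For $\varepsilon\le2H$, the bound \eqref{eq:rate} implies the bound
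\begin{equation}\label{eq:original}
\tilde{\cO}\big(d^{5/4}H^{7/4}T^{3/4}\log(dT/\alpha)(\log(H/\delta))^{1/4}
\sqrt{1/\varepsilon}\big)
\end{equation}
of \citet[Section~5.2]{liao2021}. Indeed, the regret is zero if $H=1$, and
otherwise $L\le2\log(dT/\alpha)$ and $\log(2.5H/\delta)\le3\log(H/\delta)$. One may
also keep their multiplier
\[
\beta_{k,h}=c\,d^{3/4}B_h^{3/2}k^{1/4}\log(dT/\alpha)(\log(B_h/\delta))^{1/4}
\sqrt{1/\varepsilon}.
\]
For $\varepsilon$ as in Theorem~\ref{thm:privacy} and a large absolute constant
$c$, it exceeds \eqref{eq:beta} at every stage $h<H$. The multiplier at stage $H$
has no effect, because $\phi_{V_{k,H+1}}=0$. So \eqref{eq:main} applies and again
gives \eqref{eq:original}.
\end{remark}

\begin{remark}\label{rem:corner}
The original statement differs from ours in two ways. First, it claims
\eqref{eq:original} for all $\varepsilon>0$, which fails as
$\varepsilon\to\infty$. Second, it pairs uniform noise with the stagewise
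multiplier, although its confidence lemma is proved for the uniform multiplier.
That pairing fails for large $H$. Appendix~\ref{app:corner} proves both
assertions. Theorem~\ref{thm:main} covers both consistent pairings.
\end{remark}

\section{Conclusion and Future Work}

Centering the messages at their conditional means reduces the regret analysis of
LDP-UCRL-VTR to one elementary concentration bound. The argument is tailored to
local privacy, where the regularizer must already grow like $\sqrt k$. It does not
recover the $\sqrt T$ rates that self-normalized bounds give without privacy or
under joint privacy. We have not revisited the lower bound of \citet{liao2021},
which is a separate result. It would be interesting to know whether the same
centering can carry the $\sqrt T$ methods for i.i.d.\ contexts
\citep{li2024,chen2025} over to linear mixture MDPs.

\appendix

\section{Proof of the Privacy Guarantee}

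We apply the usual Gaussian likelihood-ratio calculation \citep{dwork2014,bun2016}
once, to the whole message.

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
Let $\ell=\log(2.5/\delta)$. In both tunings, $\varepsilon\le2B_H$ and
$\sum_{h<H}B_h^{-2}\le1/B_H$. Let the vector $f$ list, for all $h$, the upper
triangle of $\phi_{k,h}\phi_{k,h}^\top/\sigma_h$ and the entries of
$y_{k,h}\phi_{k,h}/\sigma_h$. The message is a fixed function of $f+N$, where $N$
is a standard Gaussian vector. By \eqref{eq:bounded} and $\phi_{k,H}=0$,
\[
\|f\|^2\le\sum_{h<H}\frac{2B_h^4}{\sigma_h^2}\le\frac{\varepsilon^2}{16\ell B_H}.
\]
If $f'$ comes from other data, then $\mu=\|f-f'\|$ satisfies
$\mu^2\le\varepsilon^2/(4\ell B_H)$. The log-likelihood ratio of
$\mathcal N(f,I)$ to $\mathcal N(f',I)$ at the point $f+N$ is
$\mu^2/2+\langle f-f',N\rangle$. Except with probability $e^{-\ell}\le\delta$, it
is at most
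\[
\frac{\mu^2}{2}+\mu\sqrt{2\ell}\le
\frac{\varepsilon}{4\log2.5}+\frac{\varepsilon}{\sqrt2}\le\varepsilon .
\]
Splitting a set $U$ according to whether this log-ratio exceeds $\varepsilon$
gives $\PP(f+N\in U)\le e^\varepsilon\PP(f'+N\in U)+\delta$.
\end{proof}

\section{Proof of the Regret Upper Bound}\label{app:regret}

Let $\cF_k$ be generated by the first $k-1$ episodes, including their noise, and
by $s_1^k$. It determines $\pi^k$ and all the functions $V_{k,h}$ and $b_{k,h}$.
Thus $\EE_k=\EE[\,\cdot\,|\,\cF_k]$ averages over one trajectory of $\pi^k$ and the
noise of user $k$. Define
\[
C_{k,h}=\EE_k[\phi_{k,h}\phi_{k,h}^\top],\qquad G_{k,h}=\sum_{j<k}C_{j,h},\qquad
M_{k,h}=[E_{k,h}\mid e_{k,h}]=\sum_{j<k}(Z_{j,h}-\EE_jZ_{j,h}).
\]
By \eqref{eq:bounded}, $0\preceq C_{k,h}\preceq B_h^2I$. Given $\cF_k$ and
$(s_h^k,a_h^k)$, the mean of $y_{k,h}$ is $\langle\phi_{k,h},\theta_h^*\rangle$.
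Hence $\EE_kZ_{k,h}=[C_{k,h}\mid C_{k,h}\theta_h^*]$, and for $k\ge2$ the server
holds
\begin{equation}\label{eq:server}
\Sigma_{k,h}=(1+2\gamma_{k,h})I+G_{k,h}+E_{k,h},\qquad
u_{k,h}=G_{k,h}\theta_h^*+e_{k,h}.
\end{equation}
The next lemma is the only concentration bound in the proof.

\begin{lemma}\label{lem:event}
Let $\cE$ be the event that $\|M_{k,h}\|\le\gamma_{k,h}$ for all $k\in[K]$ and
$h\in[H]$. Then $\PP(\cE)\ge1-\alpha$.
\end{lemma}

\begin{proof}
Fix $k$ and $h$, and drop the index $h$. For unit vectors $x\in\RR^d$ and
$z=(v,t)\in\RR^d\times\RR$,
\[
x^\top Z_jz=\langle x,\phi_j\rangle\big(\langle\phi_j,v\rangle+ty_j\big)
+\big(x^\top W_jv+t\langle x,\xi_j\rangle\big).
\]
The first term has absolute value at most $\sqrt2B^2$ by \eqref{eq:bounded}. The
second is independent of the first and of $\cF_j$. It is a centered Gaussian with
variance
\[
\sigma^2\Big(\sum_ix_i^2v_i^2+\sum_{i<l}(x_iv_l+x_lv_i)^2+t^2\Big)
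\le\sigma^2(2\|v\|^2+t^2)\le2\sigma^2 .
\]
Put $\nu=\sigma+B^2$. Hoeffding's lemma (Lemma~\ref{lem:hoeffding}) gives, for all
real $\tau$,
\[
\EE_j\exp\big(\tau\,x^\top(Z_j-\EE_jZ_j)z\big)\le e^{\tau^2(B^4+\sigma^2)}
\le e^{\tau^2\nu^2}.
\]
Conditioning successively, $\EE\exp(\tau\,x^\top M_kz)\le e^{k\tau^2\nu^2}$.
Markov's inequality with $\tau=\gamma_k/(4k\nu^2)$ and \eqref{eq:param} now give
\[
\PP\big(x^\top M_kz>\gamma_k/2\big)\le\exp\Big(-\frac{\gamma_k^2}{16k\nu^2}\Big)
\le e^{-7d}\,\frac{\alpha}{T}.
\]
By Lemma~\ref{lem:net}, $\|M_k\|\le2\max x^\top M_kz$ over a fixed set of at most
$9^{2d+1}\le e^{7d}$ pairs $(x,z)$. Take a union bound over these pairs and over
the $T$ pairs $(k,h)$.
\end{proof}

\begin{lemma}\label{lem:conf}
On $\cE$, for all $2\le k\le K$ and $h\in[H]$,
\[
\Sigma_{k,h}\succeq B_h^2I+G_{k+1,h}\qquad\text{and}\qquad
\|\hat\theta_{k,h}-\theta_h^*\|_{\Sigma_{k,h}}\le\beta_{k,h}.
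\]
\end{lemma}

\begin{proof}
Drop the indices. We have $\|E\|,\|e\|\le\gamma$ and $\gamma\ge2B^2\ge1$. So
\eqref{eq:server} gives $\Sigma\succeq\gamma I+G\succeq B^2I+C+G$, which is the
first claim. For the second, $G$ cancels from $u-\Sigma\theta^*$, and therefore
\[
\|\hat\theta-\theta^*\|_\Sigma=\|u-\Sigma\theta^*\|_{\Sigma^{-1}}
\le\frac{\|e-E\theta^*-(1+2\gamma)\theta^*\|}{\sqrt\gamma}
\le\frac{\gamma+(1+3\gamma)\sqrt d}{\sqrt\gamma}\le5\sqrt{d\gamma}\le\beta.
\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Fix an outcome in $\cE$. The first episode costs at most $H$, so let $k\ge2$. By
Lemma~\ref{lem:conf} and Cauchy--Schwarz,
$|\langle\hat\theta_{k,h},\phi_{V_{k,h+1}}\rangle-\PP_hV_{k,h+1}|\le b_{k,h}$.
Consequently, at every state-action pair,
\begin{equation}\label{eq:sandwich}
r_h+\PP_hV_{k,h+1}\ \le\ Q_{k,h}\ \le\ r_h+\PP_hV_{k,h+1}+2b_{k,h}.
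\end{equation}
The clipping in Line~\ref{line:Q} preserves both inequalities, because the left
side lies in $[0,H-h+1]$.

The first inequality gives $V_{k,h}\ge V_h^*$ by backward induction on $h$. The
second gives, for $a=\pi_h^k(s)$,
\[
(V_{k,h}-V_h^{\pi^k})(s)\le2b_{k,h}(s,a)
+[\PP_h(V_{k,h+1}-V_{h+1}^{\pi^k})](s,a).
\]
This is a pointwise inequality between functions fixed before episode $k$.
Unrolling it from $s_1^k$ integrates the bonuses against the law of a trajectory
of $\pi^k$, which is the operation $\EE_k$. By Jensen's inequality and
Lemma~\ref{lem:conf},
\begin{equation}\label{eq:episode}
V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)
\le2\sum_{h=1}^H\beta_{k,h}\,\EE_k\|\phi_{k,h}\|_{\Sigma_{k,h}^{-1}}
\le2\sum_{h=1}^H\beta_{k,h}\sqrt{\tr(A_{k,h}^{-1}C_{k,h})},
\end{equation}
where $A_{k,h}=B_h^2I+G_{k+1,h}$.

Fix $h$ and drop it from the notation. Then $A_k-A_{k-1}=C_k$, $A_0=B^2I$ and
$A_K\preceq(1+K)B^2I$. Applying $1-x\le-\log x$ to the eigenvalues of
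$A_k^{-1}A_{k-1}$, which are positive, we get
\[
\sum_{k=1}^K\tr(A_k^{-1}C_k)=\sum_{k=1}^K\tr(I-A_k^{-1}A_{k-1})
\le\sum_{k=1}^K\log\frac{\det A_k}{\det A_{k-1}}\le d\log(1+K).
\]
Summing \eqref{eq:episode} over $k$ and using Cauchy--Schwarz proves
\eqref{eq:main}.

For \eqref{eq:beta}, substitute $7d+\log(T/\alpha)=\cO(dL)$ and
\[
\sigma_h+B_h^2=\cO\Big(B_h^3\sqrt{\log(2.5B_h/\delta)}\,\big/
\min\{\varepsilon,2B_h\}\Big)
\]
into \eqref{eq:param}. The bound \eqref{eq:beta} is largest at $k=K$ and $B_h=H$.
Inserting it in \eqref{eq:main} gives \eqref{eq:rate}, since $\log(1+K)\le L$ and
$H^{5/2}K^{3/4}=H^{7/4}T^{3/4}$.
\end{proof}

\section{Necessity of the Two Corrections}\label{app:corner}

This section justifies Remark~\ref{rem:corner} and is not used in the proofs
above. Let $H\ge2$, $\cS=\cA=\{0,1\}$, $d=1$, $\theta_h^*=1$ and
$\phi(s'|s,a)=\mathbf 1\{s'=a\}$. Set $r_{H-1}(\cdot,0)=3/4$ and $r_H(1,\cdot)=1$,
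and let all other rewards be zero. Playing action $0$ at stage $H-1$ incurs regret
$1/4$. At that stage, whose index we drop, the feature of action $a$ equals $a$,
so
\[
Q_k(s,0)=3/4,\qquad
Q_k(s,1)=\clip_{[0,2]}\big(\hat\theta_k+\beta_k\Sigma_k^{-1/2}\big).
\]

\paragraph{Large $\varepsilon$.} Let $\varepsilon\to\infty$ with everything else
fixed. The printed multiplier tends to zero and $\hat\theta_1=0$, so the first
user plays action $0$. The regret is at least $1/4$, while \eqref{eq:original}
tends to zero.

\paragraph{Uniform noise with the stagewise multiplier.} Take $\varepsilon=1$,
$\delta=\alpha=1/4$ and $K=H^{11}$, with $H$ large. Use the uniform noise and any
$\gamma_k$ allowed by \eqref{eq:param}. For these parameters this includes the
choice $\gamma_k=\sigma\sqrt{k-1}\,(2+2\log(6H/\alpha))$, $k\ge2$, made in the
original proof. The stagewise multiplier is $\beta_k=\tilde{\cO}(k^{1/4})$, whereas
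$\gamma_k\ge H^3\sqrt k$. Lemma~\ref{lem:event} does not depend on the
multipliers, so $\PP(\cE)\ge3/4$.

On $\cE$, let $k\ge2$ and suppose that users $2,\dots,k-1$ played action $0$. Then
$G_k\le1$. Also $E_k^2+e_k^2\le\gamma_k^2$, so $\sqrt3e_k\le2\gamma_k+E_k$ by
Cauchy--Schwarz. Hence
\[
\hat\theta_k=\frac{G_k+e_k}{(1+G_k)+(2\gamma_k+E_k)}\le\frac1{\sqrt3},\qquad
\beta_k\Sigma_k^{-1/2}\le\beta_k\gamma_k^{-1/2}=\tilde{\cO}(H^{-3/2}).
\]
So $Q_k(s,1)<3/4$, and user $k$ also plays action $0$. By induction the regret is
at least $(K-1)/4$ on $\cE$, while \eqref{eq:original} is
$\tilde{\cO}(KH^{-1/4})$.

\section{Auxiliary Lemmas}

\begin{lemma}[\citealp{hoeffding1963}]\label{lem:hoeffding}
If $|X|\le c$ almost surely, then $\EE e^{\tau(X-\EE X)}\le e^{\tau^2c^2/2}$ for
all real $\tau$.
\end{lemma}

\begin{lemma}[{\citealp[Sections~4.2 and~4.4]{vershynin2018}}]\label{lem:net}
There is a set of at most $9^{m+n}$ pairs $(x,z)$ of unit vectors such that every
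$M\in\RR^{m\times n}$ satisfies $\|M\|\le2\max_{(x,z)}x^\top Mz$.
\end{lemma}

\begin{proof}
A maximal $1/4$-separated subset of the unit sphere of $\RR^n$ is a $1/4$-net. It
has at most $9^n$ points, since the open balls of radius $1/8$ around them are
disjoint and lie in a ball of radius $9/8$. Take such nets in $\RR^m$ and $\RR^n$.
Replacing the top singular vectors of $M$ by the nearest net points lowers
$x^\top Mz$ by at most $\|M\|/2$.
\end{proof}

\end{document}
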